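# Optimal Pathwise Derivatives for Mixtures of Multivariate Normal Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Solutions of the transport equation yield unbiased pathwise gradient estimators, and the solution selected by optimal transport has the least worst-case variance. For a mixture of Normal distributions, finding it means solving a high-dimensional Poisson equation whose spectral gap can be exponentially small. We show that its variance can nevertheless be approached in polynomial time. First, we give a closed-form estimator for the mixture weights that routes mass through an electrical network. The resistance of this network determines the optimal variance up to dimension-free factors. Second, we construct null solutions with one adaptive parameter per component. They give exactly unbiased estimators for the weights, means and covariances whose worst-case variance is within a factor $1+\varepsilon$ of optimal, up to an additive term proportional to $\varepsilon$. The cost is polynomial in $1/\varepsilon$, the number of components and their separation. It is linear in the dimension for diagonal covariances and cubic for arbitrary ones. Existing pathwise estimators can have exponentially large variance on mixtures where ours has bounded variance.

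## 1 Introduction

Variational inference and many other learning problems require stochastic gradients of an objective

$$\mathcal L=\mathbb E_{q_\theta(z)}[f(z)],\qquad z\in\mathbb R^D .$$

Write $\partial$ for the derivative along a direction in parameter space. If a vector field $v$ solves the transport equation

$$\partial q+\nabla\cdot(qv)=0 \tag{1}$$

with suitable decay, then $\partial\mathcal L=\mathbb E_q[\nabla f\cdot v]$ [2]. One sample and one gradient of $f$ thus give an unbiased estimate. For $D\ge2$ there are infinitely many solutions, and their variances can differ enormously.

Jankowiak and Karaletsos [1] used this freedom to reduce the variance for a single Normal distribution. They also solved Eqn. 1 for mixtures of diagonal Normals. They remarked that their rule for moving mass between components is generally suboptimal, and suggested optimal transport as a route to better estimators. How small can the variance of a pathwise gradient for a mixture be, and can that variance be reached efficiently?

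The benchmark is the optimal mass transport (OMT) field, the solution of least kinetic energy. Its energy $W$ equals the minimax variance over Lipschitz test functions (Lemma 1). This field is explicit for one component or in one dimension, and the lack of a formula in general is a recognized obstacle [6, Sec. 5.6]. It can be written as a time integral along Langevin dynamics, but those dynamics can take exponentially long to pass between components. Moreover, an approximate solution of Eqn. 1 gives a biased estimator.

We make two contributions. In Sec. 3 we give a closed-form estimator for the weights of any Normal mixture, together with a lower bound for all pathwise estimators. For a fixed number of components, weights and condition number, its variance for a softmax logit is $O((1+W)\log^2(2+W))$, uniformly in the dimension. In Sec. 4 we prove our main result: an exactly unbiased estimator can reproduce the OMT gradient to any prescribed accuracy, for all parameters at once, at polynomial cost. No spectral gap is assumed, and the components may overlap in any way.

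Sec. 2 fixes notation. Sec. 5 discusses earlier work, Sec. 6 compares the estimators on a configuration taken from [1], and Sec. 7 describes the limitations. All proofs are in the supplementary materials.

## 2 Background

### 2.1 Mixture Distributions

Consider $K\ge2$ components with positive weights:

$$q=\sum_{j=1}^K\pi_jq_j,\qquad q_j=\mathcal N(\mu_j,\Sigma_j),\qquad P_j=\Sigma_j^{-1},\qquad r_j=\frac{\pi_jq_j}{q}.$$

We rescale $z$ so that $\kappa^{-1}I\preceq\Sigma_j\preceq I$ for all $j$, and write $\pi_{\min}=\min_j\pi_j$. The *separation* $\Delta$ is defined by

$$d_{jk}^2=\kappa^2|\mu_j-\mu_k|^2+\|P_j-P_k\|_F^2,\qquad \Delta=\max\{1,\max_{j,k}d_{jk}^2\}.$$

Let $\nu$ be the joint law of the label and the sample, with density $\pi_jq_j(z)$ at the state $(j,z)$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$. Functions of $z$ belong to this space, and so do vectors $b\in\mathbb R^K$, viewed as functions of the label. The orthogonal projections onto these two subspaces are

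$$(\Pi g)(z)=\sum_jr_j(z)g(j,z),\qquad (Qg)_j=\mathbb E_{q_j}[g(j,z)].$$

A direction in parameter space is described by

$$a(j,z)=\partial\log(\pi_jq_j(z)),\qquad m_j=\partial\pi_j .$$

The score $a$ has mean zero and is at most quadratic in $z$. We have $\langle a,b\rangle=m\cdot b$, and $\partial\mathcal L=\langle a,f\rangle$ for $f$ of polynomial growth. For the softmax logit $\ell_j$ we have $\|a\|^2=\pi_j(1-\pi_j)\le\frac14$.

### 2.2 Pathwise Estimators

We allow auxiliary randomness. A *velocity* for $a$ is a random vector $V$, drawn jointly with $z\sim q$ and without reference to $f$, such that $\mathbb E|V|^2<\infty$ and

$$\mathbb E[\nabla f(z)\cdot V]=\langle a,f\rangle\qquad\text{for all }f\in H^1(q). \tag{2}$$

Here $H^1(q)$ consists of the functions with $f,\nabla f\in L^2(q)$. Eqn. 2 is the weak form of Eqn. 1 for $\mathbb E[V\mid z]$, boundary condition included.

### 2.3 The OMT Gradient

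Project $\mathbb E[V\mid z]$ onto the closure of the gradient fields in $L^2(q)$. By Eqn. 2 the result is the same for every velocity. It is the OMT field $v^*$ [5, Ch. 8], and

$$W=W(a):=\|v^*\|^2=\sup_f\frac{\langle a,f\rangle^2}{\|\nabla f\|^2},\qquad \mathbb E|V-v^*|^2=\mathbb E|V|^2-W. \tag{3}$$

Ref. [2] recommends $v^*$ when little is known about $f$. The following elementary statement makes this precise.

**Lemma 1.** *For every velocity $V$, the supremum of $\operatorname{Var}(\nabla f\cdot V)$ over $1$-Lipschitz $f$ is at least $W$. Equality holds for $V=v^*$.*

## 3 Mass Transport on a Network

In this section only the weights vary, so $a_j=m_j/\pi_j$.

### 3.1 Pairwise velocity fields

We join components $j<k$ by the geometric path

$$q_t^{jk}=\frac{(\pi_jq_j)^{1-t}(\pi_kq_k)^t}{Z_{jk}(t)}=\mathcal N(\bar\mu_t,\bar\Sigma_t),\qquad 0\le t\le1,$$

where $\bar\Sigma_t^{-1}=(1-t)P_j+tP_k$ and $\bar\mu_t=\bar\Sigma_t((1-t)P_j\mu_j+tP_k\mu_k)$. Put $L_{jk}=\log(q_k/q_j)$. Mass is carried along this path by the affine field

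$$w_t^{jk}(z)=\tfrac12\bar\Sigma_t\big(\nabla L_{jk}(z)+\nabla L_{jk}(\bar\mu_t)\big).$$

The *conductance* of the pair is the Chernoff coefficient $c_{jk}=\min_tZ_{jk}(t)$. We write $q^{jk}$ for the Normal distribution at a minimizing $t$.

Given currents $\iota_{jk}$, draw $t$ uniformly from $[0,1]$, independently of $z$, and set

$$V_\iota=\sum_{j<k}\iota_{jk}\,\frac{q_t^{jk}(z)}{q(z)}\,w_t^{jk}(z). \tag{4}$$

This moves mass from $j$ to $k$ at rate $\iota_{jk}$. For a shared covariance, the average over $t$ of each pairwise field is the straight-line solution of [1].

### 3.2 Choosing the currents

For $b\in\mathbb R^K$, and for $m\in\mathbb R^K$ with zero sum, define

$$\Lambda(b)=\sum_{j<k}c_{jk}(b_j-b_k)^2,\qquad R(m)=\sup_b\frac{(m\cdot b)^2}{\Lambda(b)}.$$

For a unit transfer between two components, $R$ is their effective resistance. Let $\Lambda(\cdot,\cdot)$ be the bilinear form of $\Lambda$, and solve Kirchhoff's equations $\Lambda(b,b')=m\cdot b'$ for all $b'$. We denote by $V^{\rm net}[m]$ the field in Eqn. 4 with $\iota_{jk}=c_{jk}(b_k-b_j)$.

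**Theorem 1.** *The field $V^{\rm net}[m]$ is a velocity for $a$, and*

$$W\le\mathbb E|V^{\rm net}[m]|^2\le K\Delta\,R(m),\qquad R(m)\le\Delta W+2\|a\|^2 .$$

For diagonal covariances one evaluation of Eqn. 4 costs $O(K^2D)$. The lower bound on $W$ also shows that $\Delta$ cannot be large unless every pathwise estimator of a logit gradient has very large variance.

**Corollary 1.** *Let $W$ be the optimal variance for any one logit. Then*

$$\Delta\le32\kappa^2K^2\log\frac{16\kappa^2K^4(1+W)}{\pi_{\min}^4}.$$

## 4 Adaptive Velocity Fields for Mixture Distributions

We now let the weights, means and covariances all vary, and remove the factor $K\Delta^2$ lost in Theorem 1. As in [1], we add a parameterized null solution to a reference solution and adapt its parameters. Here the adaptation minimizes the worst-case variance and never evaluates $f$.

### 4.1 Null solutions

Let $O_\tau=e^{-\tau A}$ be the Ornstein–Uhlenbeck semigroup acting within each component. It keeps the label $j$ and moves $z$ to

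$$y=\mu_j+e^{-\tau P_j}(z-\mu_j)+\Xi_{j,\tau}^{1/2}\xi,\qquad \Xi_{j,\tau}=\Sigma_j(I-e^{-2\tau P_j}),\quad \xi\sim\mathcal N(0,I). \tag{5}$$

Define a vector field by $\Gamma\phi=\Pi\nabla A^{-1}(I-Q)\phi$. Since $\langle f,Ag\rangle=\langle\nabla f,\nabla g\rangle$ and $A$ has spectral gap at least one,

$$\mathbb E[\nabla f\cdot\Gamma\phi]=\langle f,(I-Q)\phi\rangle,\qquad \|\Gamma\phi\|\le\|A^{-1/2}(I-Q)\phi\|\le\|\phi\|. \tag{6}$$

The field $\Gamma a$ is explicit. It averages the OMT fields of the components:

$$\Gamma a=\sum_jr_j\big(\partial\mu_j+B_j(z-\mu_j)\big),\qquad B_j\Sigma_j+\Sigma_jB_j=\partial\Sigma_j .$$

Call $h\in L^2(\nu)$ an *exchange* if $\Pi h=0$. An exchange relabels mass without moving it, so $\langle h,f\rangle=0$ for every $f(z)$. By Eqn. 6 and Theorem 1,

$$\Gamma(a-h)+V^{\rm net}[m^h],\qquad\text{where }m^h\cdot b=\langle a-h,b\rangle, \tag{7}$$

is a velocity for $a$ for every exchange $h$. The terms involving $h$ form a null solution. A poor choice of $h$ can therefore increase the variance but cannot introduce bias.

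### 4.2 Parameterizing exchanges

Fix a step size $\delta$ and a radius $\rho$, and put

$$\psi=\Delta^{-1/2}\max_{j,k}|\nabla L_{jk}|,\qquad \Omega=\{\psi\le2\rho\},\qquad X=\mathbf 1_\Omega(I-\Pi).$$

The operator $X$ is an orthogonal projection whose range consists of exchanges.

Consider the following Markov chain on states $x=(j,z)$. With probability $\frac12$ it applies Eqn. 5 with $\tau=\delta$. Otherwise it redraws the label from $r(z)$ if $z\in\Omega$, and stays put if $z\notin\Omega$. This chain is reversible for $\nu$ and can be simulated exactly. Its transition operator, generator and energy are

$$S=\tfrac12(O_\delta+I-X),\qquad G=\tfrac2\delta(I-S),\qquad \mathcal E(g)=\langle g,Gg\rangle .$$

Let $u^*$ be the mean-zero solution of $Gu^*=a$. We will show that $Xu^*/\delta$ is a nearly optimal exchange. The series $u^*=\frac\delta2\sum_{i\ge0}S^ia$ may converge exponentially slowly, so we keep $n$ terms and represent the remainder using a vector $b\in\mathbb R^K$:

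$$a_n=\frac\delta2\sum_{i<n}S^ia,\qquad u_b=a_n+S^nb,\qquad h_b=\delta^{-1}Xu_b .$$

A run $x_0,\dots,x_n$ of the chain gives the unbiased evaluations $\frac\delta2\sum_{i<n}a(x_i)$ of $a_n(x_0)$ and $b(x_n)$ of $S^nb(x_0)$. Their sum evaluates $u_b(x_0)$. For any such function $\phi$ we write $\hat\phi(x)$ for an evaluation from a fresh run.

### 4.3 Adapting exchanges

With $\eta=1/(n\delta)$, we seek the minimizer of

$$F(b)=\mathcal E(u^*-u_b)+\eta\Lambda(b).$$

Define $M(\phi)\in\mathbb R^K$ by $M(\phi)\cdot b=\langle X\phi,b\rangle$. Choose a $\Lambda$-orthonormal basis $b^1,\dots,b^{K-1}$ of $\mathbb R^K$ modulo constants. For $b=\sum_i\beta_ib^i$, the unknown $u^*$ enters $F$ only through an additive constant:

$$\begin{gathered}F=\text{const}-2\sigma\cdot\beta+\beta^\top(H+\eta I)\beta,\\ H_{il}=\delta^{-1}M(S^{2n}b^l)\cdot b^i,\qquad \sigma_i=\big(m-\delta^{-1}M(a_{2n})\big)\cdot b^i .\end{gathered} \tag{8}$$

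The vector $M(\phi)$ depends on the regions where components overlap, which samples from $q$ may almost never visit. We sample those regions directly. For each $j<k$, draw $y\sim q^{jk}$ and set

$$\hat\iota_{jk}=\mathbf 1_\Omega(y)\frac{q(y)r_j(y)r_k(y)}{q^{jk}(y)}\big(\hat\phi(j,y)-\hat\phi(k,y)\big). \tag{9}$$

Let $\hat M(\phi)$ be the average of $N$ independent copies of $\sum_{j<k}\hat\iota_{jk}(\mathbf 1_j-\mathbf 1_k)$, where $\mathbf 1_j$ is the $j$th coordinate vector.

It remains to estimate $\Gamma h_b(z)$. Draw $j\sim r(z)$, and let $\tau=-\log\cos\vartheta$ with $\vartheta$ uniform on $(0,\pi/2)$. Draw $\xi$ and $y$ as in Eqn. 5, and then $k\sim r(y)$. Set

$$\begin{gathered}U=\tfrac\pi2\,\hat h\,J_{j,\tau}\,\xi,\qquad J_{j,\tau}=\sqrt{e^{2\tau}-1}\;e^{-\tau P_j}\Xi_{j,\tau}^{-1/2},\\ \hat h=\delta^{-1}\mathbf 1_\Omega(y)\big(\hat u_b(j,y)-\hat u_b(k,y)\big).\end{gathered} \tag{10}$$

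> **Algorithm 1.** Each step uses fresh randomness.
>
> 1. Form $\hat H$ and $\hat\sigma$ by substituting $\hat M$ in Eqn. 8. Replace $\hat H$ by the nearest symmetric positive semidefinite matrix in Frobenius norm.
> 2. Set $\hat\beta=(\hat H+\eta I)^{-1}\hat\sigma$ and $\hat b=\sum_i\hat\beta_ib^i$.
> 3. Set $\hat m=m-\delta^{-1}\hat M(u_{\hat b})$.
> 4. Sample $z\sim q$. Let $\bar U$ average $N$ copies of Eqn. 10 at this $z$, with $b=\hat b$.
> 5. Set $V=\Gamma a(z)-\bar U+V^{\rm net}[\hat m]$ and return $\nabla f(z)\cdot V$.

### 4.4 Variance and computational cost

We count real arithmetic, elementary functions and scalar random draws at unit cost, and symmetric eigendecompositions at cubic cost.

**Theorem 2.** *Let $0<\varepsilon<1$, and choose $\rho,\delta,n,N$ as in Eqn. 16. For every Normal mixture and every direction, Algorithm 1 has the following properties.*

*(a) $V$ is a velocity for $a$, so the estimator is exactly unbiased.*

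*(b) For every measurable vector field $e(z)$ with $|e|\le1$,*

$$\mathbb E(e\cdot V)^2\le(1+\varepsilon)W+\varepsilon\|a\|^2,\qquad \mathbb E\big(e\cdot(V-v^*)\big)^2\le\varepsilon\,(W+\|a\|^2).$$

*(c) The estimates for all parameters together require one evaluation of $\nabla f$. With $\mathsf p=\operatorname{poly}(K,\Delta,1/\varepsilon,\log(1/\pi_{\min}))$, the remaining cost is $O(\mathsf pD)$ for diagonal covariances and $O(\mathsf pD^2+K^2D^3)$ for arbitrary covariances.*

The expectations and the cost include the adaptation. Taking $e=\nabla f$ and applying Lemma 1 shows that the estimator is nearly minimax in every direction at once. For a logit, its variance on a $1$-Lipschitz test function is at most $(1+\varepsilon)W+\varepsilon/4$.

By Corollary 1, the dependence on $\Delta$ can be replaced by polynomial dependence on $\kappa$ and on the *logarithm* of the optimal variance of a logit.

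## 5 Related Work

Pathwise derivatives for mixtures were obtained from conditional CDFs in [3, 4]. That construction applies to arbitrary covariances. Our work is closest to [1], from which we take pairwise transport, the averaging of component fields and the use of null solutions. The supplement of [1] also suggests rerouting mass among the components. None of these works bounds the variance relative to the optimum. Ref. [2] computes the OMT field of a single Normal distribution. Other estimators sum over all components [9, 10] or use values of $f$ and importance sampling [11]. They lie outside the class in Eqn. 2, and our lower bounds do not apply to them.

The quadratic form $W$ is the Wasserstein information matrix of the mixture. Li and Zhao [7] find its small-variance asymptotics in one dimension, whereas Theorem 1 gives non-asymptotic bounds in every dimension. The distance in [8] restricts the admissible couplings and defines a different geometry.

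Several of our ingredients are familiar. Geometric paths come from path sampling [12], velocity fields along an interpolation from escorted simulation [13], and the emphasis on overlap regions from free energy estimation [14]. Comparing a Markov chain with a finite chain on its pieces is the decomposition method [15, 16]. That a $K$-component mixture has at most $K$ slow modes is exploited in [17], and capacities and electrical networks describe metastability at low temperature [18, 19]. Sensitivities can be computed along diffusions under contraction assumptions [21]. Eqn. 8 is a regularized least-squares temporal difference system [24], and Cheng and Weare [20] show that such systems can predict rare events in finite chains from short trajectories. To our knowledge, Theorem 2 is the first result to approach the OMT variance for multivariate mixtures with an unbiased estimator at polynomial cost.

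## 6 Example: Components on a Circle

One synthetic experiment in [1] spaces the means evenly on a circle in $D=2$. Take equal weights, identity covariances and radius $\varrho=K/(2\pi)$, so that neighboring means are at most one unit apart. Let $K\ge14$ be even, with two of the means at $(0,\pm\varrho)$. We differentiate along the difference of their two logits.

**Proposition 1.** *In this setting the variances obey the following bounds.*

| Estimator | Variance | Test functions |
|---|---|---|
| Straight-line estimator [1, Sec. 4.2] | $\ge e^{\Omega(K^2)}$ | $f=z_2$ |
| Conditional CDF estimator [3, 4], in the order $z_1,z_2$ | $\ge e^{\Omega(K^2)}$ | $f=z_2$ |
| Network estimator of Sec. 3 | $\le K^3$ | all $1$-Lipschitz |
| Algorithm 1 | $\le(1+\varepsilon)e^{1/8}+2\varepsilon/K$ | all $1$-Lipschitz |

The first two estimators push mass through the nearly empty center of the circle. Sending it around the rim avoids the exponential cost.

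## 7 Discussion

For Normal mixtures, the minimax variance of a pathwise gradient can be approached without bias and without waiting for a Markov chain to mix. Theorem 1 also supplies a diagnostic: when $R(m)/\Delta$ is large, no choice of velocity field has small worst-case variance.

The polynomial in Theorem 2 has very high degree, and we have not optimized it or run experiments. As it stands, the closed-form estimator of Sec. 3 is the one suited to implementation. Algorithm 1 does remain unbiased with smaller values of $n$ and $N$. Our optimality is in the worst case over Lipschitz test functions, so a field tailored to a particular $f$ can do better. We have not removed the additive term $\varepsilon\|a\|^2$ or the dependence on $\kappa$. Extending Theorem 2 to non-Normal components would require a replacement for the exact transition in Eqn. 5.

## References

[1] M. Jankowiak and T. Karaletsos. Pathwise derivatives for multivariate distributions. AISTATS, 2019.

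[2] M. Jankowiak and F. Obermeyer. Pathwise derivatives beyond the reparameterization trick. ICML, 2018.

[3] A. Graves. Stochastic backpropagation through mixture density distributions. arXiv:1607.05690.

[4] M. Figurnov, S. Mohamed, and A. Mnih. Implicit reparameterization gradients. NeurIPS, 2018.

[5] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

[6] S. Chewi, J. Niles-Weed, and P. Rigollet. Statistical optimal transport. arXiv:2407.18163.

[7] W. Li and J. Zhao. Scaling limits of the Wasserstein information matrix on Gaussian mixture models. arXiv:2309.12997.

[8] Y. Chen, T. Georgiou, and A. Tannenbaum. Optimal transport for Gaussian mixture models. *IEEE Access*, 2019.

[9] G. Roeder, Y. Wu, and D. Duvenaud. Sticking the landing: simple, lower-variance gradient estimators for variational inference. NeurIPS, 2017.

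[10] J. He, S. Neumann, J. Mei, A. White, and M. White. Revisiting mixture policies in entropy-regularized actor-critic. arXiv:2605.09157.

[11] P. Parmas and M. Sugiyama. A unified view of likelihood ratio and reparameterization gradients. AISTATS, 2021.

[12] A. Gelman and X.-L. Meng. Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statist. Sci.*, 1998.

[13] S. Vaikuntanathan and C. Jarzynski. Escorted free energy simulations. *Phys. Rev. Lett.*, 2008.

[14] C. Bennett. Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.*, 1976.

[15] N. Madras and D. Randall. Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.*, 2002.

[16] R. Ge, H. Lee, and A. Risteski. Simulated tempering Langevin Monte Carlo II. arXiv:1812.00793.

[17] F. Koehler, H. Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.

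[18] A. Bovier, M. Eckhoff, V. Gayrard, and M. Klein. Metastability in reversible diffusion processes I. *J. Eur. Math. Soc.*, 2004.

[19] B. Avelin, V. Julin, and L. Viitasaari. Geometric characterization of the Eyring–Kramers formula. *Comm. Math. Phys.*, 2023.

[20] X. Cheng and J. Weare. The surprising efficiency of temporal difference learning for rare event prediction. NeurIPS, 2024.

[21] R. Assaraf, B. Jourdain, T. Lelièvre, and R. Roux. Computation of sensitivities for the invariant measure of a parameter dependent diffusion. *Stoch. PDE: Anal. Comp.*, 2018.

[22] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[23] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[24] S. Bradtke and A. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 1996.

## A Supplementary Materials: Overview

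Sec. B proves Lemma 1, Sec. C proves Theorem 1 and Corollary 1, Sec. D proves Theorem 2, and Sec. E proves Proposition 1. The letter $C$ denotes a universal constant that may change between occurrences. Truncation and mollification show that $C_c^\infty$ is dense in $H^1(q)$, so Eqn. 2 need only be checked on $C_c^\infty$.

We use four standard facts about a Normal distribution $q_j$ with $\Sigma_j\preceq I$ [22].

- **Concentration.** If $g$ is $1$-Lipschitz, then $q_j(g>\mathbb E_{q_j}g+x)\le e^{-x^2/2}$ for $x\ge0$.
- **Log-Sobolev inequality.** $\mathrm{KL}(q'\|q_j)\le\frac12\mathbb E_{q'}|\nabla\log(q'/q_j)|^2$.
- **Hypercontractivity.** A polynomial of degree at most two satisfies $\|g\|_{L^4(q_j)}\le3\|g\|_{L^2(q_j)}$.
- **Spectral gap.** On $L^2(q_j)$, the operator $A$ is self-adjoint, its kernel consists of the constants, and its remaining spectrum lies in $[1,\infty)$.

We also use $\int\min(q',q'')\ge\frac12e^{-\mathrm{KL}(q'\|q'')}$ for probability densities $q',q''$ [23, Lemma 2.6].

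## B Minimax Variance

*Proof of Lemma 1.* The upper bound for $v^*$ is immediate. For the lower bound put $v=\mathbb E[V\mid z]$, so that $\|v\|^2\ge W$ and

$$\operatorname{Var}(\nabla f\cdot V)\ge\|\nabla f\cdot v\|^2-\langle a,f\rangle^2 .$$

Approximate $v$ in $L^2(q)$ by a field $w$ that is a nonzero constant on each of finitely many disjoint open cubes and vanishes elsewhere. On each cube, let $f_l(z)$ be the smaller of two numbers: the distance from $z$ to the boundary, and the distance from $z\cdot w/|w|$ to $l^{-1}\mathbb Z$. Set $f_l=0$ outside the cubes.

Then $f_l$ is $1$-Lipschitz and $0\le f_l\le1/l$. Also, $\nabla f_l=\pm w/|w|$ at almost every point of a cube farther than $1/l$ from its boundary. Hence $\langle a,f_l\rangle\to0$ and $\|\nabla f_l\cdot w\|\to\|w\|$. Since $\|\nabla f_l\cdot(v-w)\|\le\|v-w\|$, letting $w\to v$ proves the claim. ∎

## C Mass Transport on a Network

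### C.1 The geometric path

We have $\bar\mu_t-\mu_j=t\bar\Sigma_tP_k(\mu_k-\mu_j)$ and $\bar\mu_t-\mu_k=-(1-t)\bar\Sigma_tP_j(\mu_k-\mu_j)$. Both $P_j\bar\Sigma_tP_k$ and $P_k\bar\Sigma_tP_j$ equal $((1-t)\Sigma_k+t\Sigma_j)^{-1}$. Therefore

$$\nabla L_{jk}(z)=((1-t)\Sigma_k+t\Sigma_j)^{-1}(\mu_k-\mu_j)+(P_j-P_k)(z-\bar\mu_t).$$

As $\bar\Sigma_t\preceq I$, it follows that for all $t\in[0,1]$

$$\mathbb E_{q_t^{jk}}|w_t^{jk}|^2\le\mathbb E_{q_t^{jk}}|\nabla L_{jk}|^2\le d_{jk}^2 . \tag{11}$$

Because $L_{jk}$ is quadratic, $(z-\bar\mu_t)\cdot\bar\Sigma_t^{-1}w_t^{jk}=L_{jk}(z)-L_{jk}(\bar\mu_t)$, and the divergence of $w_t^{jk}$ is constant. Gaussian integration by parts now gives

$$\mathbb E_{q_t^{jk}}[\nabla f\cdot w_t^{jk}]=\operatorname{Cov}_{q_t^{jk}}(f,L_{jk})=\tfrac{d}{dt}\mathbb E_{q_t^{jk}}f .$$

Integrating over $t$ yields

$$\mathbb E[\nabla f\cdot V_\iota]=\sum_{j<k}\iota_{jk}\big((Qf)_k-(Qf)_j\big). \tag{12}$$

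A geometric mean lies between the minimum and the arithmetic mean, so

$$q\,r_jr_k\le\min(\pi_jq_j,\pi_kq_k)\le c_{jk}q^{jk},\qquad c_{jk}q_t^{jk}\le(1-t)\pi_jq_j+t\pi_kq_k . \tag{13}$$

Finally, Eqn. 11 at the endpoints and the log-Sobolev inequality give $\mathrm{KL}(q_j\|q_k)\le\Delta/2$. Hence

$$\int\min(q_j,q_k)\ge\tfrac12e^{-\Delta/2},\qquad c_{jk}\ge\tfrac12\pi_{\min}e^{-\Delta/2}. \tag{14}$$

### C.2 Proof of Theorem 1

Suppose the pairs with nonzero current form a graph of maximum degree $k_0$. By Eqn. 13, the sum of $c_{jk}q_t^{jk}$ over these pairs is at most $k_0q$. Cauchy–Schwarz gives

$$q\,|V_\iota|^2\le k_0\sum_{j<k}\frac{\iota_{jk}^2}{c_{jk}}\,q_t^{jk}\,|w_t^{jk}|^2 .$$

By Eqn. 11,

$$\mathbb E|V_\iota|^2\le k_0\sum_{j<k}\frac{\iota_{jk}^2d_{jk}^2}{c_{jk}} . \tag{15}$$

For the Kirchhoff currents, the right side of Eqn. 12 is $\Lambda(b,Qf)=m\cdot Qf=\langle a,f\rangle$. Also $\sum\iota_{jk}^2/c_{jk}=\Lambda(b)=R(m)$. This proves unbiasedness and the upper bound.

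For the last inequality take any $b\in\mathbb R^K$ and use $\Pi b$ as a test function. We have

$$\nabla\Pi b=\sum_{j<k}r_jr_k(b_k-b_j)\nabla L_{jk},\qquad \|(I-\Pi)b\|^2=\sum_{j<k}(b_j-b_k)^2\int q\,r_jr_k .$$

Since $\sum_{j<k}r_jr_k\le\frac12$, Cauchy–Schwarz and Eqns. 11 and 13 give

$$\|\nabla\Pi b\|^2\le\tfrac\Delta2\Lambda(b),\qquad \|Xb\|^2\le\|(I-\Pi)b\|^2\le\Lambda(b).$$

The bound on $\|Xb\|$ will be used repeatedly in Sec. D. By Eqn. 3,

$$m\cdot b=\langle a,\Pi b\rangle+\langle a,(I-\Pi)b\rangle\le\big(\sqrt{\Delta W/2}+\|a\|\big)\sqrt{\Lambda(b)} .$$

Thus $R(m)\le\Delta W+2\|a\|^2$. ∎

### C.3 Proof of Corollary 1

The Gaussian integral gives

$$-\log\int\sqrt{q_jq_k}=\tfrac18(\mu_j-\mu_k)^\top\Big(\tfrac{\Sigma_j+\Sigma_k}2\Big)^{-1}(\mu_j-\mu_k)+\tfrac12\log\frac{\det\frac{P_j+P_k}2}{\sqrt{\det P_j\det P_k}} .$$

On $\{0\prec P\preceq\kappa I\}$, the function $-\log\det$ is $\kappa^{-2}$-strongly convex in Frobenius norm. The right side is therefore at least $d_{jk}^2/(16\kappa^2)$, and $c_{jk}\le Z_{jk}(\frac12)\le e^{-d_{jk}^2/(16\kappa^2)}$.

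We may assume $\Delta>1$. The distances $d_{jk}$ obey the triangle inequality and have diameter $\sqrt\Delta$. Sort the components by distance from one end of a diameter, and cut at the largest gap. This splits them into two nonempty groups at distance at least $\sqrt\Delta/K$ from each other.

Let $b$ be the indicator of one group and put $x=\Delta/(16\kappa^2K^2)$. Then $\Lambda(b)\le K^2e^{-x}$. For the logit $\ell_j$ we have $|m\cdot b|=\pi_j|b_j-\sum_k\pi_kb_k|\ge\pi_{\min}^2$. Theorem 1 and $x\le e^{x/2}$ give

$$\pi_{\min}^4K^{-2}e^x\le R(m)\le\Delta(1+W)\le16\kappa^2K^2e^{x/2}(1+W).$$

Taking logarithms completes the proof. ∎

## D Adaptive Velocity Fields for Mixture Distributions

Let $\gamma=\varepsilon/C_0$, where $C_0\ge1$ is a sufficiently large universal constant. Set

$$\begin{gathered}\alpha=\frac{e^{-\Delta/2}}{8K},\qquad p=\alpha\Big(\frac\gamma{24}\Big)^4,\qquad \rho=\frac8\gamma+2\sqrt{2\log(K/p)},\qquad \delta=\frac{\gamma^2}{32\Delta\rho^2},\\ n=\Big\lceil\frac{K^2\Delta^2}{\gamma^2\delta^2}\Big\rceil,\qquad \lambda=\lceil2+\Delta+\log(1/\pi_{\min})\rceil,\qquad N=\lambda n^5 .\end{gathered} \tag{16}$$

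The exponentially small quantities $\alpha$ and $p$ enter the algorithm only through a logarithm. Thus $n$ and $N$ are polynomial in the quantities listed in Theorem 2(c).

We write $T^2=W+\|a\|^2$ and split the energy as $\mathcal E=\mathcal E_1+\mathcal E_2$, where

$$\mathcal E_1(g)=\delta^{-1}\langle g,(I-O_\delta)g\rangle,\qquad \mathcal E_2(g)=\delta^{-1}\|Xg\|^2 .$$

Note that $0\preceq S\preceq I$, and that $Gb=Xb/\delta$ for a function $b$ of the label. Since $\delta\le1$, the spectral gap of $A$ gives

$$\|(I-Q)g\|^2\le2\mathcal E_1(g). \tag{17}$$

### D.1 Comparison with the OMT field

**Lemma 2.** *The operator $G$ is invertible on mean-zero functions. For every score $a$ and every $g\in L^2(\nu)$,*

$$\langle a,g\rangle\le\big((1+\gamma)\sqrt{W(a)}+\gamma\|a\|\big)\sqrt{\mathcal E(g)}, \tag{18}$$

$$\Lambda(Qg)\le12K\Delta\,\mathcal E(g). \tag{19}$$

*Proof.* Adding a constant to $g$ changes nothing, so assume it has mean zero. Abbreviate $\mathcal E=\mathcal E(g)$.

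*Tails.* The function $\psi$ is $1$-Lipschitz, and $\psi\le2\Delta^{-1/2}\max_k|\nabla L_{jk}|$ for each fixed $j$. Eqn. 11 and concentration give

$$q_j(\psi>\rho)\le Ke^{-(\rho/2-1)^2/2}\le p .$$

*A crude spectral gap.* Suppose component $1$ has the largest weight. For $b\in\mathbb R^K$ and any $j$,

$$\sum_k\pi_kq_k(b_k-\Pi b)^2\ge\tfrac12\pi_j\min(q_j,q_1)(b_j-b_1)^2 .$$

By Eqn. 14 and the tail bound, $\int_\Omega\min(q_j,q_1)\ge\frac14e^{-\Delta/2}$. Integrate over $\Omega$ and sum over $j$. For mean-zero $b$ this gives

$$\|b\|^2\le\sum_j\pi_j(b_j-b_1)^2\le\alpha^{-1}\|Xb\|^2 .$$

By Eqn. 17, $\|XQg\|\le\|Xg\|+\|(I-Q)g\|\le\sqrt{3\mathcal E}$. Hence $\|Qg\|^2\le3\mathcal E/\alpha$. Together with Eqn. 17, this proves invertibility.

*Smoothing.* Put $\bar g=O_\delta g$. Apply the inequalities $xe^{-2x}\le1-e^{-x}$ and $(1-e^{-x})^2\le1-e^{-x}$ to the spectrum of $\delta A$. They give the first two bounds below, and the triangle inequality gives the third:

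$$\|\nabla\bar g\|^2\le\mathcal E_1(g),\qquad \|g-\bar g\|^2\le\delta\mathcal E_1(g),\qquad \|X\bar g\|^2\le2\delta\mathcal E .$$

Since $Q\bar g=Qg$ and $p\le\alpha$, we also have

$$\|\mathbf 1_{\psi>\rho}\,\bar g\|\le\|(I-Q)g\|+\sqrt p\,\|Qg\|\le4\sqrt{\mathcal E}.$$

*A test function.* Let $\chi=\min\{1,(2-\psi/\rho)_+\}$ and $f=\chi\,\Pi\bar g$. The cutoff $\chi$ vanishes outside $\Omega$, and $|\nabla\chi|\le\rho^{-1}\mathbf 1_{\psi>\rho}$ almost everywhere. Differentiating the $r_j$ gives

$$\nabla\Pi\bar g=\Pi\nabla\bar g+\sum_jr_j\big(\bar g(j,\cdot)-\Pi\bar g\big)\nabla L_{1j}.$$

Consequently $f\in H^1(q)$ and

$$\|\nabla f\|\le\|\nabla\bar g\|+2\rho\sqrt\Delta\,\|X\bar g\|+\rho^{-1}\|\mathbf 1_{\psi>\rho}\bar g\|\le(1+\gamma)\sqrt{\mathcal E}.$$

Next, $g-f=(g-\bar g)+\chi X\bar g+(1-\chi)\bar g$. Hypercontractivity within each component gives $\|a\mathbf 1_{\psi>\rho}\|\le3p^{1/4}\|a\|$. Therefore

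$$|\langle a,g-f\rangle|\le\big(3\sqrt\delta+12p^{1/4}\big)\|a\|\sqrt{\mathcal E}\le\gamma\|a\|\sqrt{\mathcal E}.$$

Since $\langle a,f\rangle\le\sqrt W\|\nabla f\|$, Eqn. 18 follows.

*The network energy.* Define a zero-sum vector $m'$ by $m'\cdot b=\Lambda(Qg,b)$, and let $a'_j=m'_j/\pi_j$. This is the score of a change in the weights, and $\langle a',g\rangle=\Lambda(Qg)=R(m')$. Theorem 1 gives $W(a')\le K\Delta R(m')$.

Since $c_{jk}\le\min(\pi_j,\pi_k)$, we have $\Lambda(a')\le2K\|a'\|^2$. Combining this with $\|a'\|^2=m'\cdot a'\le\sqrt{R(m')\Lambda(a')}$ gives $\|a'\|^2\le2KR(m')$. Eqn. 18 for $a'$ now yields $\Lambda(Qg)\le(2+\sqrt2)^2K\Delta\,\mathcal E$. ∎

Taking $g=u^*$ and using $\mathcal E(u^*)=\langle a,u^*\rangle$, we obtain

$$\sqrt{\mathcal E(u^*)}\le\sqrt W+2\gamma T\le3T. \tag{20}$$

### D.2 Sampling the overlaps

Say that an unbiased evaluation $\hat\phi$ has *size at most $s$* if, for some $b'\in\mathbb R^K$,

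$$\Lambda(b')+\mathbb E_{x\sim\nu}\big(\hat\phi(x)-b'(x)\big)^2\le s^2 .$$

This permits large differences between components that are joined by small conductances.

The evaluation of $a_l$ has size at most $\frac12\delta l\|a\|$, by stationarity with $b'=0$. The evaluation of $S^lb$ has size at most $\sqrt{(l+1)\Lambda(b)}$. To see this, take $b'=b$ and note that

$$\mathbb E\big(b(x_l)-b(x_0)\big)^2=2\langle b,(I-S^l)b\rangle\le2l\langle b,(I-S)b\rangle=l\|Xb\|^2\le l\Lambda(b).$$

By Minkowski's inequality, $\hat u_b$ has size at most

$$s_b=\tfrac12\delta n\|a\|+\sqrt{(n+1)\Lambda(b)} .$$

**Lemma 3.** *If $\hat\phi$ has size at most $s$, then $\mathbb E\hat M(\phi)=M(\phi)$ and $\mathbb E\,R(\hat M(\phi)-M(\phi))\le3s^2/N$.*

*Proof.* Unbiasedness follows from the identity

$$\langle X\phi,b\rangle=\sum_{j<k}(b_j-b_k)\int_\Omega q\,r_jr_k\big(\phi(j,\cdot)-\phi(k,\cdot)\big).$$

For one copy, Cauchy–Schwarz bounds its $R$-value by $\sum_{j<k}\hat\iota_{jk}^2/c_{jk}$. By Eqn. 13,

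$$\sum_{j<k}\frac{\mathbb E\hat\iota_{jk}^2}{c_{jk}}\le\sum_{j<k}\int q\,r_jr_k\;\mathbb E\big(\hat\phi(j,y)-\hat\phi(k,y)\big)^2dy .$$

Let $\omega_j(y)=\mathbb E(\hat\phi(j,y)-b'_j)^2$. The inner expectation is at most $3\big((b'_j-b'_k)^2+\omega_j+\omega_k\big)$. Since $\sum_{j<k}r_jr_k(\omega_j+\omega_k)\le\sum_jr_j\omega_j$, the total is at most $3s^2$. Finally, $R$ is a squared Euclidean norm on zero-sum vectors, so averaging divides the mean squared error by $N$. ∎

### D.3 Accuracy of the adaptation

**Lemma 4.** *The vector $\hat b$ satisfies $\mathbb E F(\hat b)\le CK\Delta\,\eta\,T^2$.*

*Proof.* Since $a=\frac2\delta(I-S)u^*$, the sum defining $a_n$ telescopes, and

$$u^*-u_b=S^n(u^*-b).$$

It follows that

$$\mathcal E(u^*-u_b)=\text{const}-2\langle b,S^{2n}a\rangle+\langle Gb,S^{2n}b\rangle .$$

Substituting $S^{2n}a=a-Ga_{2n}$ and $Gb=Xb/\delta$ proves Eqn. 8. Also, $0\le\langle Gb,S^{2n}b\rangle\le\mathcal E(b)\le\Lambda(b)/\delta$, so $0\preceq H\preceq\delta^{-1}I$.

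We first bound the minimum of $F$. As $x^{2n}(1-x)\le1/(2n)$ on $[0,1]$, we have $\mathcal E(S^ng)\le\eta\|g\|^2$ for every $g$. Choose $b=Qu^*$. Eqns. 17, 19 and 20 give

$$\min F\le\eta\|(I-Q)u^*\|^2+\eta\Lambda(Qu^*)\le14K\Delta\,\eta\,\mathcal E(u^*)\le CK\Delta\,\eta\,T^2 .$$

Only the spectral gap within the components appears in this bound. In particular, the minimizer $\beta^\circ=(H+\eta I)^{-1}\sigma$ satisfies $|\beta^\circ|^2\le CK\Delta T^2$.

Now consider the sampling error. Every zero-sum vector $m'$ has $R(m')=\sum_i(m'\cdot b^i)^2$. Lemma 3 therefore gives

$$\mathbb E|\hat\sigma-\sigma|^2\le\frac{3n^2\|a\|^2}N,\qquad \mathbb E\|\hat H-H\|_F^2\le\frac{3K(2n+1)}{\delta^2N}.$$

Projecting onto the positive semidefinite cone cannot increase the second error. We have

$$\hat\beta-\beta^\circ=(\hat H+\eta I)^{-1}\big(\hat\sigma-\sigma-(\hat H-H)\beta^\circ\big).$$

Using $K^2\Delta/\delta^2\le n$, we obtain $\mathbb E|\hat\beta-\beta^\circ|^2\le Cn^2T^2/(\eta^2N)$. Since $\|H+\eta I\|\le2n\eta$ and $\eta^{-1}\le n$,

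$$\mathbb E F(\hat b)-\min F\le C\eta\,n^5T^2/N\le C\eta T^2 .$$

This proves the lemma. ∎

Write $\tilde u=u^*-u_{\hat b}$. Lemma 4 and the choice of $n$ imply

$$\frac{K\Delta}\delta\,\mathbb E\,\mathcal E(\tilde u)\le C\gamma^2T^2,\qquad \mathbb E s_{\hat b}^2\le Cn^2T^2 . \tag{21}$$

### D.4 Transport within the components

The vector $\xi$ in Eqn. 10 has squared length of order $D$. The test function sees only one of its coordinates, which gives a bound independent of $D$.

**Lemma 5.** *For fixed $b$ we have $\mathbb E|U|^2<\infty$ and $\mathbb E[U\mid z]=\Gamma h_b(z)$. For every field $e(z)$ with $|e|\le1$,*

$$\mathbb E(e\cdot U)^2\le C\lambda s_b^2/\delta^2 .$$

*Proof.* If $x\ge1$ is an eigenvalue of $P_j$, the corresponding eigenvalue of $J_{j,\tau}^2$ is $x(e^{2\tau}-1)/(e^{2\tau x}-1)$. By convexity this is at most one, so $\|J_{j,\tau}\|\le1$.

The triple $(j,k,y)$ has density $q(y)r_j(y)r_k(y)$. In particular, both $(j,y)$ and $(k,y)$ have law $\nu$. The three-term estimate in Lemma 3, now summed over ordered pairs, gives

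$$\|\hat h\|_2\le\sqrt6\,s_b/\delta .$$

Hypercontractivity gives $\|a\|_{L^4(\nu)}\le3\pi_{\min}^{-1/4}\|a\|$. By Eqn. 14, any two entries of $b$ differ by at most $(2e^{\Delta/2}\Lambda(b)/\pi_{\min})^{1/2}$. Hence

$$\|\hat h\|_4\le6e^{\Delta/4}\pi_{\min}^{-1/2}s_b/\delta\le e^\lambda s_b/\delta .$$

This shows that $U$ is square integrable.

Given $(z,j,\tau,\xi)$, the mean of $\hat h$ is $h_b(j,y)$. Differentiating the Gaussian kernel in Eqn. 5 gives

$$\nabla O_\tau h_b(j,z)=\mathbb E_\xi\big[e^{-\tau P_j}\Xi_{j,\tau}^{-1/2}\xi\;h_b(j,y)\big].$$

The time $\tau$ has density $\frac2\pi(e^{2\tau}-1)^{-1/2}$. Therefore

$$\mathbb E[U\mid j,z]=\int_0^\infty\nabla O_\tau h_b\,d\tau=\nabla A^{-1}(I-Q)h_b .$$

The integral converges in $L^2(\nu)$ because $\|\nabla O_\tau h_b\|\le(e^{2\tau}-1)^{-1/2}\|h_b\|$. Averaging over $j$ gives $\Gamma h_b$.

Finally let $\zeta=e(z)\cdot J_{j,\tau}\xi$. Given $(z,j,\tau)$, it is a centered Normal variable of variance at most one, so $\|\zeta\|_{2\lambda}^2\le2\lambda$. Hölder's inequality and interpolation, which require no independence between $\zeta$ and $\hat h$, give

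$$\|\zeta\hat h\|_2\le\|\zeta\|_{2\lambda}\,\|\hat h\|_2^{1-2/\lambda}\,\|\hat h\|_4^{2/\lambda}\le C\sqrt\lambda\,s_b/\delta .$$

Since $e\cdot U=\frac\pi2\zeta\hat h$, the lemma follows. ∎

### D.5 Proof of Theorem 2

Put $h=h_{\hat b}$ and decompose the output as

$$V=Y-(\bar U-\Gamma h),\qquad Y=\Gamma(a-h)+V^{\rm net}[\hat m].$$

**Unbiasedness.** Condition on $\hat b$. By Lemma 3, $\hat m$ has mean $m^h$, and it is independent of the variables $(z,t)$ in Eqn. 4. The field $V^{\rm net}[\cdot]$ is linear in its argument. Eqn. 6 and Theorem 1 give

$$\mathbb E[\nabla f\cdot Y\mid\hat b]=\langle f,(I-Q)(a-h)\rangle+\langle Qf,a-h\rangle=\langle f,a-h\rangle=\langle f,a\rangle .$$

By Lemma 5, $\bar U-\Gamma h$ has mean zero given $(z,\hat b)$. The bounds below, with $e$ ranging over the coordinate vectors, show that $Y$ and $V$ are square integrable. Both are therefore velocities, which proves (a).

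**Variance.** Since $a=Gu^*$,

$$a-h=\delta^{-1}(I-O_\delta)u^*+\delta^{-1}X\tilde u . \tag{22}$$

Apply Eqn. 6 to each term, using $(1-e^{-x})^2\le x(1-e^{-x})$ for the first. This gives

$$\|\Gamma(a-h)\|\le\sqrt{\mathcal E_1(u^*)}+\sqrt{\mathcal E(\tilde u)/\delta}.$$

The first term in Eqn. 22 is orthogonal to every function $b$ of the label. Thus

$$m^h\cdot b=\delta^{-1}\langle X\tilde u,Xb\rangle\le\sqrt{\mathcal E(\tilde u)/\delta}\,\sqrt{\Lambda(b)},$$

so $R(m^h)\le\mathcal E(\tilde u)/\delta$. Theorem 1, Lemma 3 and Eqn. 21 now yield

$$\mathbb E|V^{\rm net}[\hat m]|^2\le K\Delta\,\mathbb E R(\hat m)\le K\Delta\Big(\frac{\mathbb E\,\mathcal E(\tilde u)}\delta+\frac{3\,\mathbb E s_{\hat b}^2}{\delta^2N}\Big)\le C\gamma^2T^2 .$$

Combining these bounds with Eqns. 20 and 21, we find

$$(\mathbb E|Y|^2)^{1/2}\le\sqrt W+C\gamma T .$$

Because $Y$ is a velocity, Eqn. 3 then gives $\mathbb E|Y-v^*|^2\le C\gamma T^2$.

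The copies of $U$ are independent given $(z,\hat b)$. By Lemma 5 and Eqn. 21,

$$\mathbb E\big(e\cdot(\bar U-\Gamma h)\big)^2\le\frac{C\lambda\,\mathbb E s_{\hat b}^2}{\delta^2N}\le C\gamma^2T^2 .$$

The triangle inequality gives

$$\mathbb E(e\cdot V)^2\le W+C\gamma T^2,\qquad \mathbb E\big(e\cdot(V-v^*)\big)^2\le C\gamma T^2 .$$

These constants are uniform over $\gamma\le1$. Choosing $C_0\ge C$ proves (b).

**Cost.** The algorithm simulates $O(K^3nN)$ steps of the chain and performs linear algebra on $K\times K$ matrices. For diagonal covariances, a step, an evaluation of $a$, and an evaluation of Eqn. 4 each cost $O(K^2D)$. For arbitrary covariances, first diagonalize each $P_j$ and simultaneously diagonalize each pair $(P_j,P_k)$, at a total cost of $O(K^2D^3)$. The same operations then cost $O(K^2D^2)$.

The minimization defining $c_{jk}$ need not be exact. Any $t$ with $Z_{jk}(t)$ at most twice the minimum may be used to define both $c_{jk}$ and $q^{jk}$. This inserts a factor of two in the last inequality of Eqn. 13, changes only the universal constants, and preserves unbiasedness. The function $\log Z_{jk}$ is convex, and its endpoint derivatives have absolute value at most $\Delta/2+\log(1/\pi_{\min})$. A grid of $O(\lambda)$ points therefore contains such a $t$.

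Finally, neither the sampled states nor $\hat H$ depend on the direction in parameter space. With these fixed, $\nabla f(z)\cdot V$ is a linear function of the direction, computed by a fixed sequence of arithmetic operations. One reverse-mode pass returns all its coefficients at a constant multiple of the same cost. This proves (c). ∎

## E Details for the Example

*Proof of Proposition 1.* Label the components at $(0,\pm\varrho)$ by $\pm$. Then $m=(\mathbf 1_+-\mathbf 1_-)/K$ and $\|a\|^2=2/K$.

For the straight-line estimator of [1], the flux associated with the logit $\ell_j$ is

$$q\,v^{\ell_j}=K^{-2}\sum_{k\ne j}(\mu_j-\mu_k)\int_0^1\mathcal N\big(z\mid\mu_k+t(\mu_j-\mu_k),I\big)\,dt .$$

In $v=v^{\ell_+}-v^{\ell_-}$, every term has a nonnegative second coordinate. Keeping only a term that joins $-$ to $+$ gives

$$q\,v_2\ge K^{-2}\,\mathcal N(z_1\mid0,1)\big(\Phi(z_2+\varrho)-\Phi(z_2-\varrho)\big), \tag{23}$$

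where $\Phi$ is the standard Normal CDF.

For the conditional CDF estimator, the marginal of $z_1$ has zero derivative in our direction. Hence $v_1=0$ and $qv_2=-\int_{-\infty}^{z_2}\partial q$. This equals $K$ times the right side of Eqn. 23, so that inequality holds for both estimators.

Since $\varrho\ge2$, the right side of Eqn. 23 is at least $K^{-2}/C$ on the unit disc. On that disc $q\le e^{-(\varrho-1)^2/2}$. Therefore

$$\mathbb E v_2^2=\int\frac{(qv_2)^2}{q}\ge\frac{e^{(\varrho-1)^2/2}}{CK^4}.$$

The mean is $\mathbb Ev_2=2\varrho/K=1/\pi$, which proves the two lower bounds.

For the upper bounds, send a current of magnitude $1/K$ from $-$ to $+$ along the $K/2$ neighboring pairs of a semicircle. Each pair has $d_{jk}\le1$ and $c_{jk}=K^{-1}e^{-d_{jk}^2/8}$. Cauchy–Schwarz gives

$$R(m)\le\sum\iota_{jk}^2/c_{jk}\le\tfrac12e^{1/8}.$$

As $\Delta=4\varrho^2\le K^2$, Theorem 1 bounds the variance of the network estimator by $K^3$. By Eqn. 12 the semicircle currents also define a velocity, and Eqn. 15 with $k_0=2$ gives $W\le e^{1/8}$. Theorem 2 supplies the last row of the table. ∎
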